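\documentclass[]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{A Simple FPT 7-Approximation Algorithm for Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple FPT 7-Approximation for Correlation Clustering}
\institute{}
\maketitle

\begin{abstract}
An instance of Correlation Clustering is a graph, not necessarily complete,
whose edges carry the labels $\langle + \rangle$ and $\langle - \rangle$.
A partition of the vertices pays one unit for every $\langle + \rangle$ edge it
cuts and for every $\langle - \rangle$ edge it leaves uncut, and we seek a
cheapest partition.
Let $k$ be the least number of vertex deletions that make the graph complete.
Zhou, Zhang and Guo showed that a $76057.3$-approximation can be computed in
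$2^{O(k^3)}\cdot\poly(n)$ time.

We give a short proof of their theorem, which also lowers the factor to~$7$ and
the running time to $3^k\cdot\poly(n)$.
Each cluster that meets the $k$ deleted vertices is found by a single minimum
cut, independently of all other clusters.

\keywords{Correlation clustering \and Parameterized approximation \and
Minimum cut \and Missing edges.}
\end{abstract}

\section{Introduction}

In the Correlation Clustering problem of Bansal, Blum and Chawla~\cite{BBC},
the vertices of a graph are items, a $\langle + \rangle$ edge asks for two items
to be grouped together, and a $\langle - \rangle$ edge asks for them to be kept
apart.
The task is to split the items into any number of clusters so that as few
requests as possible are violated.

On complete graphs the problem is NP-hard but can be approximated within a
constant factor~\cite{BBC}.
Charikar, Guruswami and Wirth~\cite{CGW} obtained the factor~$4$.
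Ailon, Charikar and Newman~\cite{ACN} showed that random pivoting achieves the
factor~$3$, and van Zuylen and Williamson~\cite{ZW} matched this
deterministically.
Cohen-Addad, Lee and Newman~\cite{CLN} were the first to go below~$2$, and
still smaller factors have since been derived from the cluster
LP~\cite{CCLLNV,GS}.

On general graphs, where some pairs of items carry no request, the problem is
as hard to approximate as Minimum Multicut and has an
$O(\log n)$-approximation~\cite{CGW,DEFI}.
Every constant factor is Unique-Games hard~\cite{CKKRS}.
It is therefore natural to limit the missing information.
Bodlaender et al.~\cite{BFHMPR} measured it by the vertex cover number $k$ of
the missing edges and studied kernelization; Garvardt and
Komusiewicz~\cite{GK} recently considered local measures.
Zhou, Zhang and Guo~\cite{ZZG} used $k$ as a parameter for approximation.
Their main theorem gives a $(\frac{18}{\delta^2}+7.3)$-approximation, with
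$\delta=\frac1{65}$, in $2^{O(k^3)}\cdot\poly(n)$ time.
Their argument, the only one we know of for this theorem, first splits the
graph by an approximate multiway cut.
It then adapts the $\delta$-clean clusters of~\cite{BBC} and goes through a
case distinction that takes six subroutines and five lemmas.

\textbf{Our contributions.}
We prove the theorem of~\cite{ZZG} from two elementary lemmas, with factor $7$
and deterministic running time $3^k\cdot\poly(n)$.
The first lemma says that the clusters meeting the vertex cover can be chosen
independently, because overlaps between them do no harm.
The second says that one minimum cut finds such a cluster at no more than twice
the least possible cost.
Multiway cuts, clean clusters and the case distinction all disappear.
The only approximation result we cite in the proof is the $3$-approximation for
complete graphs~\cite{ZW}, one of the three approximation algorithms invoked
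in~\cite{ZZG}.
The same proof handles the vertex-deletion distance to a cluster graph, a
parameter that~\cite{ZZG} proposes for future work.

The ingredients have well-known origins.
From~\cite{ZZG} we keep the division into bad and good vertices and the search
over partitions of the bad vertices.
Cutting out each group separately, and charging each edge of the optimum twice,
is the isolation heuristic of Dahlhaus et al.~\cite{DJPSY} for Multiway Cut.
Our second lemma is an instance of the doubling technique used by Nemhauser and
Trotter~\cite{NT} for Vertex Cover and developed into a general framework by
Hochbaum~\cite{Hochbaum}; we prove it in full.
In a related spirit, Marx and Razgon~\cite{MR} approximated Edge Multicut,
parameterized by the solution size, by passing to Boolean constraints on two
variables.
Our contribution is the observation that isolation and doubling together
suffice for the theorem.

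\section{Preliminaries}

Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices.
Edges labeled $\langle + \rangle$ are \emph{positive}, edges labeled
$\langle - \rangle$ are \emph{negative}, and non-adjacent pairs of vertices are
\emph{empty edges}.
We write $G[X]$ for the labeled subgraph induced by $X\subseteq V$.
A \emph{clustering} $\mathcal C$ is a partition of $V$.
Its \emph{mistakes} are the positive edges joining two different clusters and
the negative edges lying inside a cluster.
Their number is $m_G(\mathcal C)$, or $m(\mathcal C)$ for short.
We fix a clustering $\OPT$ of $G$ with the fewest mistakes.

For $X\subseteq V$, let $d^+(X)$ count the positive edges with exactly one
end-vertex in $X$, and let $e^-(X)$ count the negative edges with both
end-vertices in $X$. Set
\[
  \cost(X)=d^+(X)+e^-(X).
\]
In any clustering that has $X$ as a cluster, exactly $\cost(X)$ mistakes have an
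end-vertex in $X$.
An edge meets at most two clusters, so
\begin{equation}\label{eq:twice}
  \sum_{C\in\OPT}\cost(C)\le 2\,m(\OPT).
\end{equation}

Besides the polynomial-time computation of a minimum $s$--$t$ cut in a directed
graph, we use the following result.

\begin{proposition}[van Zuylen and Williamson~\cite{ZW}]\label{prop:complete}
There is a deterministic polynomial-time algorithm that, given a complete
labeled graph, returns a clustering with at most three times the minimum number
of mistakes.
\end{proposition}

\section{An FPT 7-Approximation Algorithm}

Let $V^b$ be a smallest set of vertices that meets every empty edge, so that
$|V^b|=k$.
Branching on the two end-vertices of an uncovered empty edge, with depth bounds
$0,1,2,\dots$, finds such a set in $2^k\cdot\poly(n)$ time.
As in~\cite{ZZG}, the vertices of $V^b$ are \emph{bad} and those of
$V^g=V\setminus V^b$ are \emph{good}.
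The graph $G[V^g]$ is complete.

Our plan is to cluster the good vertices first, ignoring the bad ones.
We then cover the bad vertices by sets of small total cost, which may also
contain good vertices, and force these sets into the clustering one after
another.

\subsection{Cover the Bad Vertices by Cheap Clusters}

To \emph{carve} a nonempty set $X$ out of a clustering, remove the vertices of
$X$ from their clusters, discard the clusters that become empty, and add $X$ as
a new cluster.
The sets in the next lemma need not be disjoint.

\begin{lemma}\label{lem:carve}
Let $\mathcal D$ be a clustering of $G[V^g]$, and let
$X_1,\dots,X_t\subseteq V$ be nonempty sets whose union contains $V^b$.
Add the bad vertices to $\mathcal D$ as singletons and carve out
$X_1,\dots,X_t$ in this order.
The resulting clustering $\mathcal C$ satisfies
\[
  m(\mathcal C)\le m_{G[V^g]}(\mathcal D)+\sum_{i=1}^t\cost(X_i).
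\]
\end{lemma}

\begin{proof}
Let $(u,v)$ be a mistake of $\mathcal C$.
Carving out a set that contains neither $u$ nor $v$ does not affect whether $u$
and $v$ share a cluster.
Hence, if no $X_i$ contains $u$ or $v$, then both vertices are good and $(u,v)$
is a mistake of $\mathcal D$.
Otherwise, let $X_i$ be the last set containing $u$ or $v$.
Then $(u,v)$ was a mistake immediately after $X_i$ was carved out.
At that moment $X_i$ was a cluster, so $(u,v)$ is counted in $\cost(X_i)$.
\qed
\end{proof}

This suggests the following algorithm.

\medskip
\noindent\textbf{Algorithm \texttt{Carve}}: clustering a general graph

Input: a labeled graph $G$.

Output: a partition of $V$ into clusters.
\begin{enumerate}
  \item Find the set $V^b$ of bad vertices.
  \item Compute a clustering $\mathcal D$ of $G[V^g]$ by
        Proposition~\ref{prop:complete}.
  \item For each nonempty $B\subseteq V^b$, let $C_B\supseteq B$ be the set
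        returned by \texttt{cheap\_cluster}$(G,V^b,B)$
        (Section~\ref{sec:cut}).
  \item Find a partition $B_1,\dots,B_t$ of $V^b$, with any number $t$ of
        parts, that minimizes $\sum_{i=1}^t\cost(C_{B_i})$.
  \item Add the bad vertices to $\mathcal D$ as singletons, carve out
        $C_{B_1},\dots,C_{B_t}$, and return the result.
\end{enumerate}

\subsection{Find a Cheap Cluster by One Minimum Cut}\label{sec:cut}

Step~3 needs a set $C$ of small cost with $C\cap V^b=B$.
The term $d^+(C)$ is already the size of a cut.
The term $e^-(C)$ is not, since it charges two vertices for lying on the
\emph{same} side.
We therefore give each vertex a copy for which the roles of the two sides are
exchanged.
We write $v'$ for the copy of $v$, and $A'=\{v'\mid v\in A\}$ for
$A\subseteq V$.

\medskip
\noindent\textbf{Algorithm \texttt{cheap\_cluster}}: extending a set of bad
vertices to a cluster

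Input: a labeled graph $G$, the set $V^b$, and a nonempty set $B\subseteq V^b$.

Output: a set $C_B\subseteq V$ with $C_B\cap V^b=B$.
\begin{enumerate}
  \item Build a directed graph $H$ on $V\cup V'$.
        Each positive edge $(u,v)$ gives the four arcs $u\to v$, $v\to u$,
        $u'\to v'$ and $v'\to u'$.
        Each negative edge $(u,v)$ gives the two arcs $u\to v'$ and $v\to u'$.
  \item Let $S=B\cup(V^b\setminus B)'$ and $T=(V^b\setminus B)\cup B'$.
        Among all $Z\subseteq V\cup V'$ with $S\subseteq Z$ and
        $Z\cap T=\emptyset$, find one with the fewest arcs of $H$ leaving it.
  \item Return $C_B=\{v\in V\mid v\in Z \text{ and } v'\notin Z\}$.
\end{enumerate}

The sets $S$ and $T$ are disjoint and nonempty.
Contracting them to vertices $s$ and $t$, and keeping parallel arcs, turns
Step~2 into a minimum $s$--$t$ cut problem.
Thus \texttt{cheap\_cluster} runs in polynomial time.

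\begin{lemma}\label{lem:cut}
We have $C_B\cap V^b=B$, and $\cost(C_B)\le 2\cost(C)$ for every
$C\subseteq V$ with $C\cap V^b=B$.
\end{lemma}

\begin{proof}
Each $Z\subseteq V\cup V'$ can be written uniquely as
$Z=X\cup(V\setminus Y)'$ with $X,Y\subseteq V$.
The conditions $S\subseteq Z$ and $Z\cap T=\emptyset$ say precisely that
$X\cap V^b=Y\cap V^b=B$.
Counting separately the arcs within $V$, within $V'$, and from $V$ to $V'$, we
see that the number of arcs leaving $Z$ is
\[
  h(X,Y)=d^+(X)+d^+(Y)+
  \bigl|\{(u,v)\in X\times Y\mid (u,v)\text{ is negative}\}\bigr|,
\]
where the last term counts ordered pairs.
In particular, $h(C,C)=2\cost(C)$.

Let $(X,Y)$ describe the set chosen in Step~2.
Then $C_B=X\cap Y$, so $C_B\cap V^b=B$.
A positive edge that leaves $X\cap Y$ leaves $X$ or leaves $Y$, and a negative
edge inside $X\cap Y$ is counted by the last term of $h(X,Y)$.
Since $(C,C)$ is also a candidate in Step~2, we obtain
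\[
  \cost(C_B)\le h(X,Y)\le h(C,C)=2\cost(C),
\]
as claimed.
\qed
\end{proof}

The two lemmas combine to give the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a labeled graph with $n$ vertices, and let $k$ be the least number of
vertex deletions that make $G$ complete.
The deterministic algorithm {\rm\texttt{Carve}} computes a clustering of $G$
with at most $7\,m(\OPT)$ mistakes in $3^k\cdot\poly(n)$ time.
\end{theorem}

\begin{proof}
The restriction of $\OPT$ to $V^g$ makes at most $m(\OPT)$ mistakes in
$G[V^g]$.
Hence $m_{G[V^g]}(\mathcal D)\le 3\,m(\OPT)$ by
Proposition~\ref{prop:complete}.

Let $C_1^*,\dots,C_r^*$ be the clusters of $\OPT$ that contain bad vertices.
The sets $B_j^*=C_j^*\cap V^b$ form a partition of $V^b$.
By the choice made in Step~4, Lemma~\ref{lem:cut} and
inequality~\eqref{eq:twice},
\[
  \sum_{i=1}^t\cost(C_{B_i})
  \le\sum_{j=1}^r\cost(C_{B_j^*})
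  \le 2\sum_{j=1}^r\cost(C_j^*)
  \le 4\,m(\OPT).
\]
The sets $C_{B_1},\dots,C_{B_t}$ cover $V^b$, so by Lemma~\ref{lem:carve} the
output has at most $(3+4)\,m(\OPT)$ mistakes.

Steps~1 and~3 take $2^k\cdot\poly(n)$ time, and Steps~2 and~5 take polynomial
time.
For Step~4, let $w(A)$ be the minimum of $\sum_{B\in\mathcal P}\cost(C_B)$ over
all partitions $\mathcal P$ of $A\subseteq V^b$.
Then $w(\emptyset)=0$ and, for $A\neq\emptyset$,
\[
  w(A)=\min_{\emptyset\neq B\subseteq A}\bigl(\cost(C_B)+w(A\setminus B)\bigr).
\]
There are $3^k$ pairs $B\subseteq A\subseteq V^b$, so this recurrence yields
$w(V^b)$ and a partition attaining it in $3^k\cdot\poly(n)$ time.
\qed
\end{proof}

Since $7<\frac{18}{\delta^2}+7.3$ and $3^k\le 2^{2k^3}$,
Theorem~\ref{thm:main} implies both guarantees of the main theorem
of~\cite{ZZG}, for the same problem and the same parameter.

\section{Conclusion}

We have shown that $k$ bad vertices can be handled by fewer than $2^k$ minimum
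cuts, at the price of adding $4$ to the approximation factor.
Neither lemma uses the completeness of $G[V^g]$.
Thus, for any given set $V^b$, an $\alpha$-approximation for $G[V\setminus V^b]$
in Step~2 yields an $(\alpha+4)$-approximation for $G$ in
$3^{|V^b|}\cdot\poly(n)$ additional time.

In particular, Theorem~\ref{thm:main} remains true when $k$ is the least number
of vertex deletions that turn $G$, with labels ignored, into a disjoint union of
cliques.
Indeed, Step~1 can branch on the vertices of an induced three-vertex path, which
takes $3^k\cdot\poly(n)$ time.
Step~2 can apply Proposition~\ref{prop:complete} to each remaining clique
separately, because no edge joins two of them.

We leave two questions open.
Can the additive loss of $4$ be removed in FPT time?
Is a constant factor achievable in $2^{o(k)}\cdot\poly(n)$ time?

\end{document}
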